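# The Square-Root Barrier in URLLC Admission Control: Conditional Hardness and a Nearly Tight Time–Accuracy Tradeoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study joint admission control and scheduling for *Ultra Reliable Low Latency Communications* (URLLC) in the binary SNR model, which Destounis and Paschos proved NP-complete. In a frame of $R$ resource blocks, simple algorithms reach approximation ratio $O(\sqrt R)$. We show that little more is possible.

Unless NP has quasi-polynomial algorithms, no polynomial-time algorithm has ratio $\sqrt R/2^{(\log R)^\varepsilon}$ for any fixed $\varepsilon\in(0,1)$. If 3SAT with $n$ clauses needs time $2^{n^{1-o(1)}}$, none has ratio $\sqrt R/(\log R)^{\varepsilon}$. If detecting a planted clique needs time $n^{\Omega(\log n)}$, none has ratio $o(\sqrt R)$.

We also give an algorithm with ratio $\sqrt R/h$ and running time $N^{O(E\log^3h)}$, where $N$ is the input length and $E=h+h^2/\log R$. Under the 3SAT hypothesis above, the exponent cannot be lowered to $E^{1-\varepsilon}$ when $h$ is a fixed positive power of $\log R$, or $h=R^\beta$ with $0<\beta<1/2$. All lower bounds hold already for unweighted set packing on $R$ elements.

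## I. Introduction

### A. Motivation and Background

A URLLC scheduler must reserve enough good *Resource Blocks* (RBs) for each packet to be decoded within the current frame. Under congestion it must also decide which users to turn away.

Destounis and Paschos [1] formalized this task through the binary SNR model, in which user $k$ needs $d_k$ of the RBs on which its signal is strong. They showed that a given set of users can be tested for feasibility in polynomial time, but that deciding whether some $m$ users can be served is NP-complete. With $d=\max_k d_k$, they also derived hardness of approximation within a factor of order $d/\log^2d$ under the Unique Games Conjecture.

That bound and its later improvements concern a fixed $d$. When demands may grow with the frame, the natural parameter is the number $R$ of RBs, and the greedy guarantee is $O(\sqrt R)$. We therefore ask: *how far below $\sqrt R$ can an admission controller go, and at what cost in running time?*

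Our contributions are the following. Logarithms are in base 2.

- We rule out polynomial-time ratio $\sqrt R/2^{(\log R)^\varepsilon}$ for every $\varepsilon\in(0,1)$, unless NP has quasi-polynomial algorithms. The best earlier bound we know has $3/4+\varepsilon$ in place of $\varepsilon$.
- If 3SAT needs time $2^{n^{1-o(1)}}$, we rule out polynomial-time ratio $\sqrt R/(\log R)^{\varepsilon}$ for every $\varepsilon>0$.
- If planted clique needs time $n^{\Omega(\log n)}$, we rule out every polynomial-time ratio $o(\sqrt R)$. The order $\sqrt R$ is then exact.
- For arbitrary utilities and demands in the binary model, we reach ratio $\sqrt R/h$ with running-time exponent $h+h^2/\log R$, up to a factor $O(\log^3h)$. The earlier method has exponent of order $h^2$.
- Under the same 3SAT hypothesis, this exponent is nearly optimal for $h=(\log R)^\beta$ with $\beta>0$, and for $h=R^\beta$ with $0<\beta<1/2$. The cost of accuracy thus changes from linear to quadratic in $h$ at $h=\log R$.

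### B. Related Work

The binary model is a form of matching with lower quotas, studied by Arulselvan et al. [2]. It contains set packing, with RBs as elements.

For sets of large fixed size $d$, the hardness factor was raised from $\Omega(d/\log d)$ [3] to about $d/12$ [4] and $d/8$ [5]. The threshold $(1/4+o(1))d$ was then established in [6], [7], assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. We do not improve these fixed-$d$ results.

In terms of $R$, ratio $O(\sqrt R)$ is classical [8], [9]. Mu'alem and Nisan [10] obtain $\sqrt R/h$ by combining a greedy rule with enumeration of packings of size $O(h^2)$. The known lower bounds come from independent set, with one element per edge. This gives NP-hardness of $R^{1/2-\varepsilon}$ through [11], [12]. Through Khot and Ponnuswami [13], it gives hardness of $\sqrt R/2^{(\log R)^{3/4+\varepsilon}}$ unless NP has randomized quasi-polynomial algorithms.

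Chalermsook, Laekhanukit and Nanongkai [14] proved time–approximation tradeoffs for independent set. Our case $h=R^\beta$ is close to their work and is included to complete the picture. The main new range is polylogarithmic $h$.

Several of our tools are borrowed:

- Local assignments to subsets of clauses chosen by a disperser go back to [15], [16]; see also [17].
- Encoding equality by parallel lines is due to Lee, Svensson and Thiery [4]. Hajiaghayi and Mittal [6, Lemma 10.7] extended it to larger alphabets using maps that are affine over a subfield. Our Lemma 3 should be regarded as a recursive form of their gadget.
- Our algorithm uses the local search of Hurkens and Schrijver [18].

We add two ideas. In the reduction, users sit on the edges of a high-girth graph, so that a pair of edges costs $O(1)$ RBs on average even when long strings are compared. In the algorithm, a count of conflict patterns shows that local search is much stronger than usual while its solution is small.

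## II. System Model

### A. Binary SNR Model

A frame has $R\ge2$ RBs and $K$ users. User $k$ has a set $A_k\subseteq[R]$ of active RBs, a demand $d_k\ge1$, and an integer utility $w_k\ge0$. The input has length $N\ge KR$. Users with $|A_k|<d_k$ are discarded.

### B. URLLC Feasibility and Admission Control

**Definition 1 (Feasibility).** A set $\mathcal M$ of users is *feasible* if there are pairwise disjoint sets $S_k\subseteq A_k$ with $|S_k|=d_k$, for $k\in\mathcal M$.

Feasibility can be tested in polynomial time [1], for example by bipartite matching with $d_k$ copies of user $k$. The question shown NP-complete in [1], called Q2 there, is whether a feasible set of at least $m$ users exists. Its optimization version is:

*URLLC Utility Maximization (UUM):*
$$\mathrm{OPT}=\max\Big\{\sum_{k\in\mathcal M}w_k:\ \mathcal M\text{ feasible}\Big\}.$$

An algorithm has *ratio* $\rho$ if it returns a feasible set of utility at least $\mathrm{OPT}/\max\{1,\rho\}$. A *packing instance* has $w_k=1$ and $d_k=|A_k|$ for all $k$. These are exactly the instances of unweighted set packing.

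### C. Complexity Hypotheses

Each lower bound uses one of the following.

- **H1.** NP is not contained in deterministic time $2^{(\log n)^{O(1)}}$.
- **H2.** For some $\delta>0$, 3SAT with $n$ clauses has no deterministic $O(2^{n^\delta})$-time algorithm.
- **H3.** The statement in H2 holds for every $\delta<1$.
- **H4.** There are $\delta\in(0,1/2)$ and $c>0$ such that no randomized $O(n^{c\log n})$-time algorithm distinguishes $G(n,1/2)$ from $G(n,1/2)$ with a randomly planted clique of size $\lceil n^\delta\rceil$, with error at most $1/3$ for all large $n$.

H3 is a weak form of the Exponential Time Hypothesis and follows from the hypothesis SH of [19]. The Exponential Time Hypothesis itself is never assumed. H4 is the Strongish Planted Clique Hypothesis [20], stated with an explicit constant in the exponent.

## III. Complexity of URLLC Admission Control

We state the two hardness theorems first. Every reduction below produces a gap version of Q2: either $m$ users can be admitted, or fewer than $m/\rho$ can, where $\rho$ is the stated ratio.

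**Theorem 1.** *Even on packing instances, UUM has no deterministic polynomial-time algorithm with ratio*

- *(a) $\sqrt R/2^{(\log R)^\varepsilon}$, for any fixed $\varepsilon\in(0,1)$, under H1;*
- *(b) $\sqrt R/(\log R)^\beta$, for a sufficiently large constant $\beta$, under H2;*
- *(c) $\sqrt R/(\log R)^\beta$, for any fixed $\beta>0$, under H3;*
- *(d) $o(\sqrt R)$, under H4.*

**Theorem 2.** *Assume H3. Let $h=(\log R)^\beta$ with $\beta>0$ fixed, or $h=R^\beta$ with $\beta\in(0,1/2)$ fixed. Put $E=h+h^2/\log R$. For no fixed $\varepsilon\in(0,1)$ does a deterministic algorithm achieve ratio $\sqrt R/h$ on packing instances in time $N^{O(E^{1-\varepsilon})}$.*

The ratios in (b) and (c) are achievable in quasi-polynomial time by Theorem 7. They are therefore not NP-hard unless H1 fails, which is why these parts assume more than $\mathrm P\ne\mathrm{NP}$.

### A. Two Building Blocks

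**Definition 2 (Covering code).** Let $V$ and $\mathbb G$ be vector spaces over $\mathbb F_2$. An $\mathbb F_2$-linear map $\mathcal C:V\to\mathbb G^s$ is a *covering code* if, for every $x\ne0$, every nonzero element of $\mathbb G$ occurs as a coordinate of $\mathcal C(x)$. We call $s$ its *length* and $|\mathbb G|$ its *order*, and say that it encodes $\dim V$ bits.

The restriction of a covering code to a subspace is again a covering code.

**Lemma 3.** *The following covering codes can be built in time polynomial in their length and order.*

- *(i) For any power of two $q\ge2$ and any $j\ge0$: a code of order $q$ and length $q\lceil j/\log q\rceil$ encoding $j$ bits.*
- *(ii) For any even $r\ge2$: a code of order $q=2^{4r\lceil\log r\rceil}$ and length at most $4q$ encoding $r^3$ bits.*

*Proof.* For (i), map $x\in\mathbb F_q^{\,t}$, with $t=\lceil j/\log q\rceil$, to the list of all $zx_i$ with $z\in\mathbb F_q$ and $i\in[t]$.

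For (ii), we first describe one step. Let $p$ be a power of two, and let $F$ be the field of order $p^r$, with basis $\omega_1,\dots,\omega_r$ over $\mathbb F_p$. Suppose $\mathcal C:F^t\to F^s$ is a covering code. We build one on $(F^t)^r$ with coordinates in $F^2$.

For $x=(x_1,\dots,x_r)\in(F^t)^r$ and $y=\sum_iy_i\omega_i\in F$, put $x(y)=\sum_iy_ix_i\in F^t$. The new coordinates are of three kinds, all $\mathbb F_2$-linear in $x$:

1. $\big(\mathcal C(x(y))_j,\ y\,\mathcal C(x(y))_j\big)$, for $y\in F$ and $j\in[s]$;
2. $z\cdot\big(x_{ij},\ yx_{ij}-\omega_i\,x(y)_j\big)$, for $i\in[r]$, $j\in[t]$, $z\in F$, and $y\in F$ with $y_i=0$;
3. $(0,\ zx_{ij})$, for $i\in[r]$, $j\in[t]$ and $z\in F$.

Let $x\ne0$, and fix $i,j$ with $x_{ij}\ne0$. The third kind supplies every element $(0,a)$. Any other element of $F^2$ has the form $(a,ya)$ with $a\ne0$. If $x(y)\ne0$, the first kind supplies it.

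If $x(y)=0$, put $y'=y-y_i\omega_i$. Then $y'_i=0$ and $x(y')=-y_ix_i$, so
$$y'x_{ij}-\omega_i\,x(y')_j=yx_{ij}.$$
The second kind, taken at $y'$ with $z=a/x_{ij}$, supplies $(a,ya)$. The new code is therefore covering. Its length is $s'=|F|s+rt|F|^2/p+rt|F|$, whence
$$\frac{s'}{|F|^2}\le\frac{s}{|F|}+\frac{2rt}{p}. \tag{1}$$

Now let $p=2^{\lceil\log r\rceil}\ge r$, and start from (i) with $t=1$ and $s=|F|$. By (1), one step gives a code whose length is at most 3 times its order.

Identify $F^2$ additively with the field $F'$ of order $(p^2)^r$, and the message space $F^r$ with $(F')^{r/2}$. Apply the step again with subfield size $p^2$ and $t=r/2$. The ratio of length to order grows by at most $r^2/p^2\le1$. The result has order $p^{4r}$ and encodes $r^3\log p\ge r^3$ bits. ∎

The next lemma is the usual greedy construction of graphs of high girth.

**Lemma 4.** *Let $q\ge2$ be a power of two, let $g\ge2$ and $\lambda=\lceil\log g\rceil$, and let $T$ be even. Suppose $q=2$ or $T\ge q^{2\lambda}$. In time polynomial in $T$ one can build a graph $\Gamma$ on $[T]$ with maximum degree at most $q/2$ and at least $qT/8$ edges, in which any set of at most $g$ vertices spans at most $2g$ edges.*

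*Proof.* For $q=2$, take a perfect matching.

Otherwise start from the empty graph. While two vertices of degree below $q/2$ are at distance at least $2\lambda$, join them. No cycle of length at most $2\lambda$ is created. At the end, all vertices of degree below $q/2$ lie in one ball of radius $2\lambda-1$. There are at most $(q/2)^{2\lambda}\le T/2$ of them, so $\Gamma$ has at least $qT/8$ edges.

Suppose at most $g$ vertices span more than $2g$ edges. Repeatedly deleting vertices of degree at most 2 leaves a nonempty subgraph of minimum degree at least 3. From any of its vertices there are at least $3\cdot2^{\lambda-1}>g$ non-backtracking walks of length $\lambda$ inside it. Their endpoints are distinct by the girth bound, a contradiction. ∎

### B. The Reduction

**Definition 3 (Views).** A *view* $u$ consists of a set $X_u$ of Boolean variables and a list of allowed assignments to $X_u$. A set of views is *satisfiable* if one assignment to all variables is allowed by each of them. For a pair $P=\{u,v\}$ of distinct views, write $X_P=X_u\cap X_v$.

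**Proposition 5.** *Let $q,g,T$ be as in Lemma 4. Suppose we are given $T$ views with at most $t$ variables each and, for every pair $P$, a covering code $\mathcal C_P:\mathbb F_2^{X_P}\to\mathbb G^{s_P}$ of order $q$. Let $R$ be any integer with*
$$R\ge qT/4+q\sum_Ps_P. \tag{2}$$
*In time polynomial in $R$ and $2^t$, one can build a packing instance with $R$ RBs such that:*

- *if the set of all views is satisfiable, then $\mathrm{OPT}\ge qT/8$;*
- *if no set of $g$ views is satisfiable, then $\mathrm{OPT}\le2g$.*

*Proof.* Take the graph $\Gamma$ of Lemma 4 on the views. For each pair $P$ of views, adjacent or not, at most $q$ edges of $\Gamma$ meet $P$. Give these edges distinct tags $\tau_P(e)\in\mathbb G$.

Create one RB for each edge of $\Gamma$. Create one RB $(P,i,y)$ for each pair $P$, each $i\in[s_P]$ and each $y\in\mathbb G$. By (2) these number at most $R$. Add unused RBs to reach exactly $R$.

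Create a user $(e,\sigma)$ for each edge $e=\{u,u'\}$ and each assignment $\sigma$ to $X_u\cup X_{u'}$ allowed by both endpoints. This user requires the RB $e$ and all the RBs
$$\big(P,\ i,\ \mathcal C_P(\sigma|_{X_P})_i+\tau_P(e)\big),\qquad P\cap e\ne\emptyset,\quad i\in[s_P].$$

Consider users $(e,\sigma)$ and $(e',\sigma')$ such that $e\ne e'$ and both edges meet $P$. They share an RB with first entry $P$ exactly when some coordinate of $\mathcal C_P(\sigma|_{X_P}-\sigma'|_{X_P})$ equals the nonzero element $\tau_P(e')-\tau_P(e)$. By Definition 2,
$$\text{they share such an RB}\iff\sigma|_{X_P}\ne\sigma'|_{X_P}. \tag{3}$$

Suppose one assignment is allowed by all views. Its restrictions give one user for each edge, and by (3) these users are pairwise disjoint. Hence $\mathrm{OPT}\ge qT/8$.

Conversely, take a feasible set of users. Their edges are distinct, because $(e,\sigma)$ requires the RB $e$. Let $U$ be the set of endpoints of these edges. For each $u\in U$, choose an admitted user $(e,\sigma)$ with $u\in e$, and put $\sigma_u=\sigma|_{X_u}$.

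For distinct $u,v\in U$, the assignments $\sigma_u$ and $\sigma_v$ agree on $X_u\cap X_v$. This is clear if they come from the same user, and otherwise it follows from (3) with $P=\{u,v\}$. So $U$ is satisfiable. If no $g$ views are satisfiable, then $|U|<g$, and by Lemma 4 at most $2g$ users were admitted. ∎

Any algorithm whose ratio is below the *gap* $qT/(16g)$ distinguishes the two cases. The gap tends to infinity in all our applications.

### C. Lower Bounds from 3SAT

We use the quasi-linear PCP theorem [21], [22], combined with the occurrence reduction of [23]. There are constants $\varepsilon_0\in(0,1)$ and $\Delta\ge1$, and a polynomial-time map from 3CNF formulas $\varphi_0$ with $n_0$ clauses to 3CNF formulas $\varphi$ with $n\le n_0(\log n_0)^{O(1)}$ clauses, such that:

- every variable of $\varphi$ occurs in at most $\Delta$ clauses;
- if $\varphi_0$ is satisfiable, so is $\varphi$;
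- otherwise every assignment violates at least $\varepsilon_0n$ clauses of $\varphi$.

By taking disjoint copies, adding clauses on fresh variables and halving $\varepsilon_0$, we may assume that $n\ge n_0$ is a power of two. Throughout, $n$ is sufficiently large.

A set $I_u$ of clauses of $\varphi$ defines a view. Its variables are those occurring in $I_u$, and it allows the assignments that satisfy $I_u$. If $\varphi_0$ is satisfiable, so is the set of all views. If $\varphi_0$ is unsatisfiable and any $g$ of the sets $I_u$ together miss fewer than $\varepsilon_0n$ clauses, then no $g$ views are satisfiable.

*Proof of Theorem 1(a) and (b).* We use the extractors of [24]. For every integer $b\ge2\log n$ there is a polynomial-time computable map
$$\mathrm{Ext}:\{0,1\}^b\times\{0,1\}^{O(\log b)}\to[n]$$
with the following property. If the first argument has min-entropy at least $2\log n$ and the second is uniform and independent, then the output is within statistical distance $\varepsilon_0/2$ of uniform.

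For $u\in\{0,1\}^b$, let $I_u$ be the image of $\mathrm{Ext}(u,\cdot)$. This gives $T=2^b$ sets of size $b^{O(1)}$. Any $g=n^2$ of them miss at most $\varepsilon_0n/2$ clauses.

Apply Proposition 5 with $q=2$ and the codes of Lemma 3(i). Here $s_P=2|X_P|\le6n$, so $R=9nT^2$ satisfies (2). The construction takes time $2^{b^{O(1)}}$, we have $\log R\ge b$, and the gap is
$$\frac{T}{8n^2}=\frac{\sqrt R}{24n^{5/2}}>\frac{\sqrt R}{n^3}.$$

For (a), take $b=\lceil(3\log n)^{1/\varepsilon}\rceil$. Then $2^{(\log R)^\varepsilon}\ge n^3$, so the assumed algorithm decides 3SAT in quasi-polynomial time.

For (b), take $b=\lceil n^{3/\beta}\rceil$. Then $(\log R)^\beta\ge n^3$, so 3SAT is decided in time $2^{O(n^{C/\beta})}$ with an absolute constant $C$. This contradicts H2 once $\beta>C/\delta$. ∎

Theorem 2 needs clause sets with nearly optimal parameters. Fix an integer $\alpha\ge3$ with $e^{-\alpha}\le\varepsilon_0/4$.

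**Lemma 6.** *Let $\ell\in[n]$, $g=\alpha\ell$ and $T\ge g$, and suppose $g\log T\le\varepsilon_0n/4$. In deterministic time $T^{O(g)}n^{O(1)}$ one can find clause sets $I_1,\dots,I_T$ such that:*

- *(i) $|I_u|\le5n/\ell$ for all $u$;*
- *(ii) any $g$ of the sets together miss fewer than $\varepsilon_0n$ clauses;*
- *(iii) $\sum_P|X_P|\le3\Delta T^2n/\ell^2$.*

*Proof.* Put each clause in each set independently with probability $1/\ell$. For $U\subseteq[T]$ of size $g$, let $M_U$ count the clauses missed by all $I_u$ with $u\in U$. Let $Y$ count the tuples $(u,v,C,C',x)$ with $u<v$, $C\in I_u$, $C'\in I_v$, and $x$ a variable of both clauses. Then $\sum_P|X_P|\le Y$. Define
$$\Phi=\sum_u2^{|I_u|-\lceil5n/\ell\rceil}+\sum_U2^{M_U-\lceil\varepsilon_0n\rceil}+\frac{Y\ell^2}{3\Delta T^2n}.$$
If $\Phi<1$, then (i)–(iii) hold. We bound the three expectations.

- We have $\mathbb E\,2^{|I_u|}=(1+1/\ell)^n\le2^{2n/\ell}$ and $\log T\le n/\ell$. The first sum has expectation at most $T2^{-3n/\ell}\le T^{-2}$.
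- We have $\mathbb E\,2^{M_U}\le(1+e^{-\alpha})^n\le2^{\varepsilon_0n/2}$. The second sum has expectation at most $T^g2^{-\varepsilon_0n/2}\le T^{-g}$.
- We have $\mathbb EY\le\binom T2\,3\Delta n/\ell^2$. The last term has expectation at most $1/2$.

Since $T\ge g\ge3$, it follows that $\mathbb E\Phi<1$.

Fix the $Tn$ membership bits one at a time, never increasing the conditional expectation of $\Phi$. Each exponential term factors over the clauses, and $Y$ is a sum of products of two bits. These conditional expectations can therefore be computed exactly in the stated time. ∎

*Proof of Theorem 2.* Suppose such an algorithm exists. We distinguish three cases. In each, we define $\theta$ by the table, then set $\eta=\varepsilon\theta/5$, and then define $b$.

| Case | $h$ | $\theta$ | $b$ |
|---|---|---|---|
| I | $(\log R)^\beta$, $\beta<1$ | $\beta/(1+\beta)$ | $\lceil n^{1-\theta}\rceil$ |
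| II | $(\log R)^\beta$, $\beta\ge1$ | $1/2$ | $\lceil n^{(1/2+\eta)/\beta}\rceil$ |
| III | $R^\beta$, $\beta<1/2$ | $1/2$ | $\lceil B\log n\rceil$ |

In Case III, $B=\frac12-\eta+\frac{1/2+\eta}{2\beta}$, which exceeds 1. Put
$$T=2^b,\qquad\ell=\lceil n^{1-\eta}/b\rceil,\qquad g=\alpha\ell.$$
In all cases $b\le n^{1-\eta}$, $T\ge n\ge g$, and $g\log T=O(n^{1-\eta})$. Lemma 6 thus applies and takes time $2^{O(n^{1-\eta})}$. Each view has at most $15n/\ell=O(bn^\eta)$ variables. We apply Proposition 5 with the codes of Lemma 3(i), choosing $q$ and $R$ as follows.

*Case I.* Take $\lambda=\lceil\log g\rceil$ and $q=2^{\lfloor b/(2\lambda)\rfloor}$. Then $T\ge q^{2\lambda}$ and $\log q=\Omega(b/\log n)$. By Lemma 6(iii),
$$q\sum_Ps_P\le q^2T^2\Big(\frac12+\frac{3\Delta n}{\ell^2\log q}\Big).$$
Since $\ell b\ge n^{1-\eta}$ and $\ell=\Theta(n^{\theta-\eta})$, the last fraction is $O(n^{2\eta-\theta}\log n)=o(1)$. So $R=q^2T^2$ satisfies (2).

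Now $\log R=\Theta(b)$, so both $h$ and $E$ are $\Theta(n^\theta)$. The gap is $\sqrt R/(16g)$. It exceeds $\sqrt R/h$ because $g=O(n^{\theta-\eta})$.

*Cases II and III.* Take $q=2$, so that $q\sum_Ps_P\le12\Delta T^2n/\ell^2$. Since $T\ge n\ge\ell$, the value $R=\lceil13\Delta T^2n/\ell^2\rceil$ satisfies (2). The gap is $T/(8g)=\Omega(\sqrt{R/n})$.

In Case II, $\log R=\Theta(b)$. In Case III, $R=n^{2B-1+2\eta+o(1)}$, and again $\log R=\Theta(b)$. In both cases the choice of $b$ gives $h=n^{1/2+\eta+o(1)}$. So the gap exceeds $\sqrt R/h$, and $E=\Theta(h^2/b)$.

*Running time.* In all three cases,
$$\log N=O(bn^\eta),\qquad bE\le n^{1+2\eta+o(1)},\qquad E\ge n^{\theta-o(1)}.$$
The logarithm of the time needed to apply Proposition 5 and run the assumed algorithm is therefore
$$O(bn^\eta E^{1-\varepsilon})\le n^{1+3\eta-\varepsilon\theta+o(1)}=n^{1-2\eta+o(1)}.$$
Altogether, $\varphi_0$ is decided in time $2^{O(n^{1-\eta})}$. As $n=n_0^{1+o(1)}$, this contradicts H3. ∎

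Theorem 1(c) follows, since polynomial time is within $N^{O(E^{1/2})}$.

### D. The Exact Order from Planted Clique

Here there are only polynomially many views, while each has about $\log^2n$ variables. This is where Lemma 3(ii) is needed.

*Proof of Theorem 1(d).* Suppose an algorithm has ratio $o(\sqrt R)$ and running time $O(N^a)$ with $a\ge1$. Fix a large integer $\ell$, and let $n\to\infty$. Given a graph on $n$ vertices, put
$$\kappa=\lceil8\log n\rceil,\qquad g=2\ell^2,\qquad T=2^{\lfloor\kappa/(32g)\rfloor}.$$
Split the vertices into fixed parts $V_1,\dots,V_\kappa$ of nearly equal size. Each index $i\in[\kappa]$ gets $\lceil\log n\rceil$ Boolean variables, used to name a vertex of $V_i$.

For each $u\in[T]$, form $I_u\subseteq[\kappa]$ by including each index independently with probability $1/\ell$. View $u$ contains the variables of the indices in $I_u$. It allows the assignments that name pairwise adjacent vertices, one in each $V_i$ with $i\in I_u$.

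*Properties of the sets.* Since $\mathbb E\,2^{|I_u|}\le2^{2\kappa/\ell}$, all the sets have size at most $5\kappa/\ell$, except with probability at most $T2^{-3\kappa/\ell}=o(1)$.

Fix $g$ views, and call a pair of indices *covered* if it lies in one of their sets. The expected number of uncovered pairs is $(1-\ell^{-2})^g\binom\kappa2\le\frac14\binom\kappa2$.

McDiarmid's inequality [25] states that a function of $\kappa$ independent variables, each affecting it by at most $D$, exceeds its mean by $z$ with probability at most $\exp(-2z^2/(\kappa D^2))$. Changing the memberships of one index affects at most $\kappa-1$ pairs. So more than half of the pairs are uncovered with probability at most $e^{-\kappa/32}$. Since $T^g\le2^{\kappa/32}$, with probability $1-o(1)$ every $g$ views cover at least half of the pairs. Fix sets with both properties.

*The two distributions.* A planted clique meets every part with probability $1-o(1)$. In that event the set of all views is satisfiable.

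In $G(n,1/2)$, a satisfiable set of $g$ views yields a choice of one vertex per part for which all covered pairs are edges. By a union bound, this has probability at most
$$T^g\,n^\kappa\,2^{-\kappa(\kappa-1)/4}\le2^{\kappa/32+\kappa^2/8-\kappa(\kappa-1)/4}=o(1).$$

*The instance.* Let $r$ be the least even integer with $r^3\ge\kappa\lceil\log n\rceil$, and use Lemma 3(ii) for every pair $P$. Then
$$\log q=O\big((\log n)^{2/3}\log\log n\big)=o(\log T),$$
so $T\ge q^{2\lceil\log g\rceil}$ for large $n$. As $s_P\le4q$, the value $R=4q^2T^2$ satisfies (2).

The gap is $\sqrt R/(32g)$. Since $g$ is constant and $R\to\infty$, it eventually exceeds the ratio of the assumed algorithm. We therefore distinguish the two distributions with error $o(1)$.

Finally, $R=n^{O(1)}$ and each view has $O((\log n)^2/\ell)$ variables; we abort in the unlikely event that some $I_u$ is too large. For large $n$ the total time is $n^{O(a\log n/\ell)}$, with an absolute implied constant. Taking $\ell$ large enough contradicts H4. ∎

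## IV. Approximate Admission Control in Binary SNR

We now give an algorithm that nearly matches Theorem 2, for arbitrary active sets, demands and utilities.

Given an integer $h\ge2$, let $H\ge2$ be the least integer with $H\ge(6J+4)h$, where $J=\lceil2\log H\rceil$. Then $H=O(h\log h)$. Put
$$\rho=\frac{\sqrt R}{H},\qquad t=\max\Big\{1,\ \min\Big\{H,\Big\lfloor\frac{\log R}{4\log H}\Big\rfloor\Big\}\Big\},\qquad w^*=\max_kw_k.$$
Call user $k$ *small* if $d_k\le\rho$, *medium* if $\rho<d_k\le t\rho$, and *large* otherwise.

**Algorithm 1: Admission control with ratio $\sqrt R/h$**

1. Scan the small users by decreasing utility. Give each one $d_k$ free active RBs whenever that many remain.
2. Find the best feasible set of at most $\lceil H^2/t\rceil$ users by enumeration.
3. For $j=1,\dots,J$, let $\mathcal K_j$ be the set of medium users of utility at least $2^{-j}w^*$. Start from $\mathcal M_j=\emptyset$. While $|\mathcal M_j|<H^2$ and some feasible $\mathcal M'\subseteq\mathcal K_j$ satisfies $|\mathcal M'|=|\mathcal M_j|+1$ and $|\mathcal M'\setminus\mathcal M_j|\le t$, replace $\mathcal M_j$ by $\mathcal M'$.
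4. Return the set of largest utility found in Steps 1–3.

**Theorem 7.** *In the binary SNR model, Algorithm 1 has ratio $\sqrt R/h$ and runs in time*
$$N^{O(h\log h\,+\,h^2\log^3h/\log R)}.$$

*Proof.* Step 2 makes $N^{O(H^2/t)}$ feasibility tests. Step 3 has at most $JH^2$ rounds, each with $N^{O(t)}$ tests. By the choice of $t$,
$$t+H^2/t=O(H+H^2\log H/\log R),$$
which gives the running time.

If $\rho<1$, then $t=1$ and $H^2>R$. A feasible set has at most $R$ users, so Step 2 is exact. Assume now that $\rho\ge1$. Fix an optimal schedule, in which user $o$ receives the RBs $S_o^*$. Let $W$ be the returned utility. Step 2 ensures $W\ge w^*$.

*Small users.* Each small optimal user $o$ is either admitted in Step 1, or some RB of $S_o^*$ is taken there by a user of at least the same utility. Charge $o$ to itself in the first case and to that user in the second. An admitted user $k$ is charged at most $d_k+1\le2\rho$ times. The small users contribute at most $2\rho W$.

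*Large users.* The optimum contains at most $R/(t\rho)=\rho H^2/t$ large users. The $\lceil H^2/t\rceil$ most valuable of them, or all if there are fewer, form a candidate in Step 2. The large users thus contribute at most $\rho W$.

*Medium users.* These exist only if $t\ge2$, and then $H^{4t}\le R$. The optimum contains at most $R/\rho=\rho H^2$ of them. Let $\mathcal O_j$ be the set of optimal users in $\mathcal K_j$, and let $a=|\mathcal M_j|$ at termination. We claim that
$$|\mathcal O_j|\le3\rho a. \tag{4}$$
This is clear if $a=H^2$ or $\mathcal K_j=\emptyset$. Otherwise $1\le a<H^2$ and no exchange is available. Fix a schedule $(S_k)$ for $\mathcal M_j$. Define the *conflict pattern* of $o\in\mathcal O_j$ by
$$Z(o)=\{k\in\mathcal M_j:\ k=o\text{ or }S_k\cap S_o^*\ne\emptyset\}.$$

Each $k\in\mathcal M_j$ belongs to $Z(o)$ for at most $t\rho+1$ users $o$. So at most $(t\rho+1)a/t\le2\rho a$ users have $|Z(o)|\ge t$.

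A set $Z$ with $|Z|<t$ is the pattern of at most $|Z|$ users. Otherwise we could remove $Z$ and insert $|Z|+1$ of these users on their optimal RBs, which is an allowed exchange. The number of users with $|Z(o)|<t$ is therefore at most
$$\sum_{i=1}^{t-1}i\binom ai=a\sum_{i=0}^{t-2}\binom{a-1}{i}\le a^{t-1}\le aH^{2t-4}\le\rho a.$$
This proves (4).

Assign each user of $\mathcal O_J$ to the least $j\ge1$ for which it lies in $\mathcal O_j$. A user assigned to $j$ has utility at most $2^{1-j}w^*$, and each user of $\mathcal M_j$ has utility at least $2^{-j}w^*$. By (4), the users assigned to $j$ contribute at most $6\rho W$.

The remaining medium optimal users each have utility below $w^*/H^2$. Together they contribute at most $\rho w^*\le\rho W$.

Summing all contributions gives $\mathrm{OPT}\le(6J+4)\rho W\le(\sqrt R/h)W$. ∎

The exponent in Theorem 7 is $O(E\log^3h)$, and $E\ge h$. Hence, under H3 and for the functions $h$ of Theorem 2, the best running-time exponent for ratio $\sqrt R/h$ is $E^{1\pm o(1)}$.

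## V. Admission Control in Continuous SNR

In the continuous model of [1], an RB carries $\nu\ge1$ channel uses. User $k$ sends $L_k$ bits and has SNR $\gamma_r^k$ on RB $r$. On a set $S$ of RBs, its error probability is
$$Q\!\left(\frac{\nu\sum_{r\in S}\log(1+\gamma_r^k)-L_k+\frac12|S|\log\nu}{\sqrt{\nu\sum_{r\in S}\big(1-(1+\gamma_r^k)^{-2}\big)}}\right),$$
where $Q$ is the Gaussian tail function. The user is served if this is at most a target $p_0\in(0,1/2)$. As in [1], two SNR levels suffice to embed the binary model.

**Corollary 8.** *For fixed $\nu$ and $p_0$, Theorems 1 and 2 hold in the continuous model with unit utilities, under the same hypotheses, when SNRs and packet lengths are unrestricted parts of the input.*

*Proof.* Set $\gamma_r^k=4^R-1$ for $r\in A_k$, and $\gamma_r^k=0$ otherwise. Set $L_k=\nu R(2d_k-1)$. The input length grows polynomially, and $R$ is unchanged.

If $S$ has fewer than $d_k$ active RBs, the numerator is at most $-\nu R+\frac12R\log\nu<0$, so the user is not served. If $S$ has at least $d_k$ active RBs, the argument of $Q$ is at least $\sqrt{\nu R}$, so the user is served once $R$ is large. The two models then have the same feasible sets. ∎

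The SNRs in this embedding are far outside the physical range. Theorem 7 is claimed only for the binary model.

## VI. Conclusion

We strengthened the NP-completeness of URLLC admission control to conditional inapproximability bounds in terms of the frame size. In the binary model, the best polynomial-time ratio is $\sqrt R$ up to a factor $(\log R)^{o(1)}$ under H3, and no ratio $o(\sqrt R)$ is possible under H4. Under H3, and in the ranges of Theorem 2, improving on $\sqrt R$ by a factor $h$ costs a running-time exponent of essentially $h+h^2/\log R$. We do not know whether every ratio $o(\sqrt R)$ can be excluded under a worst-case hypothesis such as H3.
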